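# Capon-Spectrum Beamforming on Large Uniform Arrays with Calibration Errors: Exact Asymptotic Loss and Snapshot Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Covariance-reconstruction beamformers avoid signal cancellation by rebuilding the interference covariance from the Capon spectrum, and they are known to degrade under gain and phase errors. We prove that on large arrays no better use of that spectrum removes the degradation. The setting is a uniform linear array of $N\to\infty$ sensors, a fixed set of Gaussian sources in white noise, and smoothly distributed errors that are independent and identically distributed across sensors. With $T$ snapshots, $2N\le T=o(N^2)$, every beamformer computed from the sample Capon spectrum has an asymptotic mean loss of signal-to-interference-plus-noise ratio (SINR) at least that of the nonadaptive delay-and-sum beamformer. This holds even if all directions and powers are known, and the loss grows linearly with the interference power. The condition $T=o(N^2)$ cannot be weakened: in an explicit example the bound is beaten once $T$ is any positive multiple of $N^2$. In contrast, the worst-case beamformer on the sample covariance, with a radius that covers the mismatch, has an asymptotic loss bounded independently of the interference power already at $T=2N$.

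## I. Introduction

The minimum variance beamformer [2] has two weaknesses. It needs the steering vector of the desired signal, and it is usually trained on data that contain that signal. Together they cause the signal to be suppressed as though it were interference.

Two remedies are in wide use. The worst-case approach [3], [4] keeps the sample covariance and protects the response over an uncertainty set. The reconstruction approach of Gu and Leshem [5] replaces the sample covariance by an integral of the Capon spectrum over the directions outside the signal sector. Zhao, Zhou, Pu, and Palomar [1] recently proved that the second is the first with a particular choice of parameters. They concluded that signal cancellation is a matter of parameter choice and that reconstruction supplies a choice that removes it.

One of their experiments shows a cost of that choice. Under gain and phase errors, the reconstruction-based parameters fall about 7 dB short of the optimal SINR, and the worst-case parameters win at low signal power. They attribute the gap to inaccurate reconstruction. Since all four parameters of their unified problem are computed from the Capon spectrum, one may ask whether a better rule for computing them would close it.

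Earlier work does not settle this. The sidelobe floor that random errors impose on *fixed* weights is classical [7], and particular adaptive beamformers have been analyzed under array errors or finite samples [8]–[10]. The sensitivity of reconstruction to array errors has motivated variants such as [6]. Recent work gives local asymptotic minimax bounds for rules that see all the training data [12], and identifies least favorable hardware impairments [13]. The distribution of the sample Capon spectrum at one direction is also known [11]. We know of no lower bound that covers all functions of the entire spectrum.

This paper makes three contributions, under the model of Section II.

- First, for $2N\le T=o(N^2)$, we determine the smallest asymptotic mean SINR loss of any beamformer computed from the sample Capon spectrum. It equals the classical floor for fixed weights.
- Second, we give an example in which this bound is beaten whenever $T\ge\tau N^2$, for any $\tau>0$.
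- Third, we compute the corresponding loss of the worst-case beamformer on the sample covariance. It is bounded in the interference power, so its advantage over every spectrum-based design can be arbitrarily large.

Section II gives the model. Section III identifies what the spectrum cannot detect, and Section IV derives the lower bound. Section V examines the snapshot threshold, the worst-case beamformer, and finite arrays. Section VI evaluates the formulas, and Section VII concludes. Proofs are in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\odot$ the Hadamard product, and $d_{\rm TV}$ the total variation distance. $O_P$ and $o_P$ denote orders in probability, and $C$ is a constant independent of $N$ and $T$.

The $\ell$th diagonal of an $N\times N$ matrix (row minus column equal to $\ell$) has $n_\ell=N-|\ell|$ entries. Let $\mathbf E_\ell$ equal $n_\ell^{-1/2}$ on that diagonal and zero elsewhere. These matrices form an orthonormal basis of the Toeplitz matrices, and $\mathcal T$ is the orthogonal projection onto their span. If $\Sigma_\ell$ is the $\ell$th diagonal sum of $\mathbf X$, then
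$$\|\mathcal T(\mathbf X)\|_F^2=\sum_\ell|\Sigma_\ell|^2/n_\ell.\tag{1}$$

## II. Signal Model and Existing Approaches

The nominal unit-norm steering vector is $\mathbf u(\omega)=N^{-1/2}[e^{j\omega n}]_{n=0}^{N-1}$. Source $0$ is the desired signal and sources $1,\dots,K$ are interferers. Write $\mathbf u_k=\mathbf u(\omega_k)$. The true steering vectors are $\mathbf b_k=\mathbf d_k\odot\mathbf u_k$, where $\mathbf d_k$ holds the complex sensor gains seen by source $k$. With $\mathbf B=[\mathbf b_0,\dots,\mathbf b_K]$, the snapshots are
$$\mathbf x[t]=\sqrt N\,\mathbf B\mathbf s[t]+\mathbf n[t],\qquad t=1,\dots,T.$$
We make two assumptions.

**(A1)** The number $K\ge1$, the frequencies $\omega_k$ (distinct modulo $2\pi$), and the powers $p_k>0$ do not depend on $N$. With $\mathbf P=\mathrm{Diag}(p_0,\dots,p_K)$, the vectors $\mathbf s[t]\sim\mathcal{CN}(\mathbf 0,\mathbf P)$ and $\mathbf n[t]\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ are mutually independent and independent of the gains.

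**(A2)** The gains are $d_{k,n}=f_k(\xi_n)$, where the $\xi_n$ are independent standard Gaussian vectors in $\mathbb R^r$. The $f_k:\mathbb R^r\to\mathbb C$ are fixed $C^2$ functions with $\mathbb E|f_k|^4<\infty$, normalized by $\mathbb E|f_k|^2=1$. Their means $\mu_k$ and variances $\sigma_k^2=1-|\mu_k|^2$ satisfy $0<\sigma_k<1$.

Assumption (A2) includes the Gaussian gain and phase errors of [1], as well as log-normal gains, uniform phase errors, and additive Gaussian errors. The errors may be common to all sources or differ between them.

Given the gains, the covariance is $\mathbf R=\mathbf I+N\mathbf B\mathbf P\mathbf B^H$. Let $\hat{\mathbf R}$ be the sample covariance. The output SINR and the loss are
$$\mathrm{SINR}(\mathbf w)=\frac{Np_0|\mathbf w^H\mathbf b_0|^2}{\|\mathbf w\|^2+N\sum_{k\ge1}p_k|\mathbf w^H\mathbf b_k|^2},\qquad L(\mathbf w)=\frac{\max_{\mathbf v}\mathrm{SINR}(\mathbf v)}{\mathrm{SINR}(\mathbf w)}.$$

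A *limit loss* of a sequence of beamformers is the mean of any subsequential limit in distribution of $L(\mathbf w)$ in $[1,\infty]$, as $N\to\infty$. By Fatou's lemma, a lower bound on all limit losses also bounds $\liminf\mathbb E L(\mathbf w)$. It is a stronger statement, since events of vanishing probability cannot account for it.

### A. Worst-Case Formulation

For $0<\varepsilon<1$, the worst-case beamformer [3] solves
$$\min_{\mathbf w}\ \mathbf w^H\hat{\mathbf R}\mathbf w\quad\text{subject to}\quad\mathbf w^H\mathbf u_0\ge\varepsilon\|\mathbf w\|+1,\quad\mathrm{Im}[\mathbf w^H\mathbf u_0]=0.\tag{2}$$
In the normalization of [1] the radius is $\varepsilon\sqrt N$. When $\hat{\mathbf R}\succ\mathbf 0$, the solution is proportional to
$$\gamma_N(\hat{\mathbf R}/N+\gamma_N\mathbf I)^{-1}\mathbf u_0,\tag{3}$$
where $\gamma_N>0$ is the unique value for which (3) has norm $\varepsilon$ [1, Theorem 2].

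### B. Reconstruction-Based Formulations

The sample Capon spectrum is
$$\hat P(\omega)=\frac1{\mathbf u(\omega)^H\hat{\mathbf R}^{-1}\mathbf u(\omega)}.$$
We call a beamformer *spectrum-based* if it is a nonzero measurable function of $\hat P(\cdot)$. The function may depend on $N$, $T$, all $\omega_k$ and $p_k$, and the distribution of the errors.

The reconstructed covariance of [5] is an integral of $\hat P(\omega)\mathbf u(\omega)\mathbf u(\omega)^H$. The parameters in [1, Theorem 1] are computed from that matrix and $\mathbf u_0$, so the resulting beamformer is spectrum-based. It remains so under any change of sector, quadrature, taper, loading, or uncertainty set that is determined by the spectrum and the model.

The class excludes methods that use the eigenvectors of $\hat{\mathbf R}$. It also excludes methods that evaluate $\hat{\mathbf R}^{-1}$ away from the nominal steering vectors, as in [6].

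## III. What the Capon Spectrum Cannot Detect

The Fourier coefficients of $N/\hat P$ are the diagonal sums of $\hat{\mathbf R}^{-1}$. Observing the spectrum is therefore the same as observing $\mathcal T(\hat{\mathbf R}^{-1})$. We first bound how fast its distribution changes along a path of covariances.

**Lemma 1.** *There are absolute constants $C$ and $N_0$ with the following property. Let $N\ge N_0$ and $T\ge2N$. Let $\mathbf R_\theta\succeq\mathbf I$, $0\le\theta\le1$, satisfy $\dot{\mathbf R}_\theta=\mathbf G_\theta\mathbf R_\theta+\mathbf R_\theta\mathbf G_\theta^H$ with $\mathbf G_\theta$ continuous, and put $\mathbf Q_\theta=\mathbf R_\theta^{-1}$. Suppose that, for some $\kappa>0$,*
$$\|\mathbf Q_\theta^{1/2}\mathbf H\mathbf Q_\theta^{1/2}\|_F\ge\kappa\|\mathbf H\|_F\tag{4}$$
*for all $\theta$ and all Hermitian Toeplitz $\mathbf H$. Then the distributions of the sample Capon spectrum for Gaussian snapshots with covariances $\mathbf R_0$ and $\mathbf R_1$ are within total variation distance*
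$$\frac C\kappa\sup_\theta\Big(\sqrt T\,\|\mathcal T(\mathbf Q_\theta\mathbf G_\theta)\|_F+\sqrt{\log N}\,\|\mathbf G_\theta\|_F\Big).$$

*Proof:* See Appendix A. ∎

The factor $\sqrt T$ multiplies only a Toeplitz projection, which can be much smaller than the matrix projected. Let $\mathbb P_{\mathbf B}$ be the distribution of the spectrum given $\mathbf B$.

**Lemma 2.** *Assume (A1), (A2), and $2N\le T=o(N^2)$. Let $\boldsymbol\Delta=[\boldsymbol\delta_0,\dots,\boldsymbol\delta_K]$ be a random matrix, possibly dependent on the gains, such that for each $k$*
$$\|\boldsymbol\delta_k\|=O_P(N^{-1/2}),\qquad|\mathbf b_k^H\boldsymbol\delta_k|+\|\mathcal T(\boldsymbol\delta_k\mathbf b_k^H)\|_F=O_P(N^{-1}).\tag{5}$$
*Then $d_{\rm TV}(\mathbb P_{\mathbf B},\mathbb P_{\mathbf B+\boldsymbol\Delta})\to0$ in probability.*

*Proof:* See Appendix B. ∎

For example, adding $N^{-1/2}\mathbf b_0$ to $\mathbf b_1$ satisfies (5). It changes the leakage amplitude $\sqrt N\mathbf w^H\mathbf b_1$ by the full signal gain $\mathbf w^H\mathbf b_0$, yet the spectrum cannot detect it.

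Redrawing the errors of one sensor away from the ends of the array also satisfies (5). As a result, spectrum-based weights cannot align with the errors. For a function $g$ on $\mathbb R^r$, write $g(\boldsymbol\xi)=[g(\xi_n)]_{n=0}^{N-1}$.

**Lemma 3.** *Assume (A1), (A2), and $2N\le T=o(N^2)$. Let $\mathbf w$ be spectrum-based with $\|\mathbf w\|=1$. For every $\omega$ and every $g$ with $\mathbb E|g|^2<\infty$,*
$$\mathbf w^H\big(g(\boldsymbol\xi)\odot\mathbf u(\omega)\big)=\mathbb E[g]\,\mathbf w^H\mathbf u(\omega)+o_P(1).$$

*Proof:* See Appendix C. ∎

## IV. The Exact Asymptotic Loss

Lemma 3 determines the signal gain of a spectrum-based beamformer. To bound the leakage of interferer $k$, we modulate the errors slightly at the frequency $\omega_0-\omega_k$. By Lemma 2 the weights cannot follow this modulation, and by Lemma 3 its effect on the leakage can be computed. An argument of the van Trees type [14] then gives the main result.

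**Theorem 1.** *Assume (A1), (A2), and $2N\le T=o(N^2)$. Every limit loss of every sequence of spectrum-based beamformers is at least*
$$L^\star=\frac{1+\sum_{k=1}^Kp_k\sigma_k^2}{1-\sigma_0^2}.\tag{6}$$
*Every limit loss of the delay-and-sum beamformer $\mathbf w=\mathbf u_0$ equals $L^\star$.*

*Proof:* See Appendix D. ∎

*Remark 1.* The value (6) is the familiar error floor of fixed weights [7]. What is new is that it also binds weights adapted to the spectrum. In particular, it binds the unified formulation of [1] under every rule that derives its parameters from the spectrum.

*Remark 2.* In this limit the nominal sidelobes, of relative power $O(N^{-2})$, are negligible beside the error sidelobes, of relative power $\sigma_k^2/N$. On a small array, reconstruction is useful because it cancels the former. The theorem says that asymptotically it cannot reduce the latter.

## V. Insight into the Bound

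### A. The Snapshot Threshold

Error sidelobes perturb $1/\hat P$ by order $1/N$, and sampling perturbs it by order $T^{-1/2}$. This suggests a change of behavior at $T\asymp N^2$, which the following example confirms.

**Theorem 2.** *In the model (A1), let $K=1$, $\omega_0=0$, and $\omega_1=2\pi/3$, and let $N$ run through the multiples of $3$. Let both sources see the same Gaussian phase errors, $f_0(\xi)=f_1(\xi)=e^{j\alpha\xi}$ with $\alpha>0$. If $T\ge\tau N^2$ for some $\tau>0$, there is a sequence of spectrum-based beamformers all of whose limit losses are strictly less than $L^\star$.*

*Proof:* See Appendix E. ∎

The construction subtracts from $\mathbf u_0$ a multiple of the adjacent orthogonal beam. The coefficient is read from the spectrum.

### B. Comparison with the Worst-Case Beamformer

The sample covariance retains information that its Capon spectrum loses. The next result is a perturbation calculation in the tradition of [8]–[10], carried out in the present model so that the two losses can be compared.

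**Theorem 3.** *Assume (A1), (A2), $T\ge2N$, $N/T\to\lambda$, and $\sigma_0<\varepsilon<1$. Define $\gamma>0$ and $V_k$ by*
$$\Big(\frac\gamma{\gamma+p_0}\Big)^2=\frac{\varepsilon^2-\sigma_0^2}{1-\sigma_0^2},\qquad V_k=\mathrm{Var}\Big[f_k\Big(\frac{\gamma+p_0}{\mu_0}-p_0\bar f_0\Big)\Big].$$
*Every limit loss of the worst-case beamformer (2) equals*
$$\frac{\varepsilon^2}{\varepsilon^2-\sigma_0^2}+\sum_{k=1}^K\frac{p_k(V_k+\lambda p_0p_k)}{(\gamma+p_k)^2}.\tag{7}$$
*The $k$th summand is at most $V_k/(4\gamma)+\lambda p_0$, which does not depend on $p_1,\dots,p_K$.*

*Proof:* See Appendix F. ∎

For $T=o(N^2)$, the ratio of (6) to (7) therefore tends to infinity with the interference power. Moreover, (7) tends to $L^\star$ as $\varepsilon\to1$. A suitable radius thus brings the worst-case beamformer arbitrarily close to the best spectrum-based loss, or below it, at every signal power.

### C. Bounded Errors on a Finite Array

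For least favorable errors, a simpler argument gives a bound at every array size and for arbitrarily many snapshots. It uses the conjugate-reversal ambiguity known from phase retrieval [19].

**Proposition 1.** *Assume (A1) and $T\ge N$. In place of (A2), let $\mathbf b_0=\mathbf u_0$ and allow any $\mathbf b_k$ with $\|\mathbf b_k-\mathbf u_k\|\le\beta$ for $k\ge1$. Put*
$$\mathbf R_\beta=\mathbf I+N\sum_{k\ge1}p_k(\mathbf u_k\mathbf u_k^H+\beta^2\mathbf I),\qquad S_\beta=Np_0\,\mathbf u_0^H\mathbf R_\beta^{-1}\mathbf u_0.$$
*Every spectrum-based beamformer has $\mathbb E[1/\mathrm{SINR}]\ge1/S_\beta$ for some allowed steering vectors. The fixed weights $\mathbf R_\beta^{-1}\mathbf u_0$ have $\mathrm{SINR}\ge S_\beta/2$ for all of them.*

*Proof:* See Appendix G. ∎

This symmetry does not imply Theorem 1. It pairs each interferer with one mirror image, and for random errors it leaves open the possibility of nulling both at little cost.

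## VI. Numerical Evaluation

The gain-and-phase experiment of [1] uses gains $\mathcal N(1,0.03^2)$, phases $\mathcal N(0,(0.02\pi)^2)$, two interferers at 25 dB, and $T=5N$. If the same errors act on all three sources, then $\sigma_k^2\approx0.00484$, and (6) gives $L^\star\approx4.08$, or 6.1 dB. The gap reported there is about 7 dB.

With the radius $\varepsilon^2=0.98$ used in [1], (7) gives about 0.2 dB at an input signal-to-noise ratio of $-10$ dB, and 1.5 dB at 0 dB. This agrees with the reported advantage of the worst-case parameters for weak signals.

These numbers are evaluations of the limit formulas, and no simulation was run. The experiment has $N=40$ and reports an averaged SINR rather than a mean loss, so the comparison is only a consistency check.

## VII. Conclusion

Under (A1), (A2), and $2N\le T=o(N^2)$, no function of the sample Capon spectrum has a smaller limit loss than delay-and-sum beamforming. In this regime the reconstruction-based parameters incur a loss that grows at least linearly with the interference power, and no other parameters computed from the same spectrum avoid it. An improvement requires more of $\hat{\mathbf R}$ than its Capon spectrum, or on the order of $N^2$ snapshots. The optimal spectrum-based loss from that order onward remains open, as do the cases of growing powers and a growing number of sources.

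## Appendix A: Proof of Lemma 1

Let $\mathbf W$ be the sample covariance of $T$ independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ vectors, and let $\mathbf Y=\mathbf W^{-1}$. On the positive definite cone, $\mathbf Y$ has density proportional to $e^{-U}$, where
$$U(\mathbf Y)=(T+N)\log\det\mathbf Y+T\,\mathrm{tr}\,\mathbf Y^{-1}.$$
We use a standard consequence of the tail bounds for extreme Wishart eigenvalues (see, e.g., [15]). Any fixed moment of $\|\mathbf W\|$ or $\|\mathbf Y\|$ is bounded uniformly over $T\ge2N$ once $N$ is large enough. Also, each entry of $\mathbf W-\mathbf I$ has fourth moment $O(T^{-2})$, so $\mathbb E\|\mathbf W-\mathbf I\|_F^4\le CN^4/T^2$.

*Step 1: coupling.* Solve $\dot{\mathbf F}=-\mathbf G^H\mathbf F$ with $\mathbf F_0=\mathbf Q_0^{1/2}$. Since $\dot{\mathbf Q}=-\mathbf G^H\mathbf Q-\mathbf Q\mathbf G$, we have $\mathbf F\mathbf F^H=\mathbf Q$ for all $\theta$. Hence $\|\mathbf F\|\le1$, and $\mathbf F\mathbf Y\mathbf F^H$ is distributed as $\hat{\mathbf R}^{-1}$ under $\mathbf R_\theta$.

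Define real-linear maps from Hermitian matrices to Hermitian Toeplitz matrices by
$$\mathcal A\mathbf Y=\mathcal T(\mathbf F\mathbf Y\mathbf F^H),\qquad\mathcal B\mathbf Y=-\mathcal T(\mathbf G^H\mathbf F\mathbf Y\mathbf F^H+\mathbf F\mathbf Y\mathbf F^H\mathbf G),$$
so that $\mathcal B=\dot{\mathcal A}$. The adjoint of $\mathcal A$ is $\mathbf H\mapsto\mathbf F^H\mathbf H\mathbf F$. By (4), $\mathcal A$ has a right inverse $\mathcal A^+$ of norm at most $1/\kappa$. Put $\mathcal V=\mathcal A^+\mathcal B$.

*Step 2: integration by parts.* Let $\varphi$ be smooth and compactly supported, with $|\varphi|\le1$. Let $D$ denote differentiation along the vector field $\mathbf Y\mapsto\mathcal V\mathbf Y$. Because $\mathcal A\mathcal V=\mathcal B$,
$$\frac d{d\theta}\mathbb E\,\varphi(\mathcal A\mathbf Y)=\mathbb E\,D(\varphi\circ\mathcal A)=\mathbb E[\varphi(\mathcal A\mathbf Y)\,J],\qquad J=DU-\mathrm{tr}\,\mathcal V.\tag{8}$$
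There are no boundary terms. The density vanishes to infinite order at the boundary of the cone, and all integrands are bounded by fixed powers of $\|\mathbf Y\|$ and $\|\mathbf W\|$.

The same integration by parts gives $\mathbb EJ^2=\mathbb E\,DJ$ and $\mathbb E\langle\nabla U,\mathcal V^2\mathbf Y\rangle=\mathrm{tr}\,\mathcal V^2$. Together these are the integrated Bochner identity (cf. [16]):
$$\mathbb EJ^2=\mathbb E\,\nabla^2U(\mathcal V\mathbf Y,\mathcal V\mathbf Y)+\mathrm{tr}\,\mathcal V^2.$$
Since $\log\det$ is concave,
$$\nabla^2U(\mathbf V,\mathbf V)\le2T\,\mathrm{tr}(\mathbf W\mathbf V\mathbf W\mathbf V\mathbf W)\le2T\|\mathbf W\|^3\|\mathbf V\|_F^2.$$
With $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm, it follows that
$$\mathbb EJ^2\le\kappa^{-2}\Big(2T\,\mathbb E\big[\|\mathbf W\|^3\|\mathcal B\mathbf Y\|_F^2\big]+\|\mathcal B\|_{HS}^2\Big).$$

*Step 3: unitary invariance.* Condition on the eigenvalues of $\mathbf Y$. Its traceless part $\mathbf Y^\circ$ then has mean zero. Its covariance is scalar on the $(N^2-1)$-dimensional space of traceless Hermitian matrices, because unitary conjugation acts irreducibly there. The conditional mean of $\|\mathcal B\mathbf Y\|_F^2$ is therefore at most
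$$\|\mathbf Y\|^2\|\mathcal B\mathbf I\|_F^2+\frac{\|\mathbf Y^\circ\|_F^2}{N^2-1}\|\mathcal B\|_{HS}^2.$$
Now $\|\mathbf Y^\circ\|_F\le\|\mathbf Y-\mathbf I\|_F\le\|\mathbf Y\|\|\mathbf W-\mathbf I\|_F$. The moment bounds and the Cauchy–Schwarz inequality give
$$\mathbb EJ^2\le C\kappa^{-2}\big(T\|\mathcal B\mathbf I\|_F^2+\|\mathcal B\|_{HS}^2\big).$$

We have $\|\mathcal B\mathbf I\|_F\le2\|\mathcal T(\mathbf Q\mathbf G)\|_F$. The adjoint of $\mathcal B$ is $\mathbf H\mapsto-\mathbf F^H(\mathbf G\mathbf H+\mathbf H\mathbf G^H)\mathbf F$. A real orthonormal basis of the Hermitian Toeplitz matrices is a complex orthonormal basis of all Toeplitz matrices, so
$$\|\mathcal B\|_{HS}^2\le4\sum_\ell\|\mathbf G\mathbf E_\ell\|_F^2\le4\|\mathbf G\|_F^2\sum_\ell n_\ell^{-1}\le8(1+\log N)\|\mathbf G\|_F^2.$$
The modulus of (8) is at most $(\mathbb EJ^2)^{1/2}$. Integrating over $\theta$ and taking the supremum over $\varphi$ completes the proof. ∎

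## Appendix B: Proof of Lemma 2

*Step 1: distinct frequencies.* Let $g,g'$ have finite fourth moments, and fix $\omega\ne\omega'$ modulo $2\pi$. For $\mathbf v=g(\boldsymbol\xi)\odot\mathbf u(\omega)$ and $\mathbf v'=g'(\boldsymbol\xi)\odot\mathbf u(\omega')$, we claim that
$$|\mathbf v'^H\mathbf v|+\|\mathcal T(\mathbf v\mathbf v'^H)\|_F=O_P(N^{-1/2}).\tag{9}$$
Up to a phase, the $\ell$th diagonal sum of $\mathbf v\mathbf v'^H$ is
$$N^{-1}\sum_ng(\xi_{n+\ell})\overline{g'(\xi_n)}\,e^{j(\omega-\omega')n}.$$
Its mean is a geometric sum of size $O(N^{-1})$. Each term is independent of all but at most two others, so its variance is $O(n_\ell/N^2)$. The case $\ell=0$ and (1) give (9).

In particular, $\mathbf B^H\mathbf B=\mathbf I+O_P(N^{-1/2})$, where the diagonal entries are handled by Chebyshev's inequality.

*Step 2: the path.* Put $\mathbf B_\theta=\mathbf B+\theta\boldsymbol\Delta$ and $\mathbf R_\theta=\mathbf I+N\mathbf B_\theta\mathbf P\mathbf B_\theta^H$. All estimates below are uniform in $\theta\in[0,1]$. We have
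$$\mathbf Q_\theta=\mathbf I-\mathbf B_\theta\mathbf M_\theta\mathbf B_\theta^H,\qquad\mathbf M_\theta=\big(\mathbf B_\theta^H\mathbf B_\theta+(N\mathbf P)^{-1}\big)^{-1}=\mathbf I+O_P(N^{-1/2}).$$
The matrix $\mathbf G_\theta=\boldsymbol\Delta\mathbf M_\theta\mathbf B_\theta^H$ satisfies $\mathbf G_\theta\mathbf R_\theta=N\boldsymbol\Delta\mathbf P\mathbf B_\theta^H$. It therefore generates the path as required in Lemma 1, and $\|\mathbf G_\theta\|_F=O_P(N^{-1/2})$. In Frobenius norm,
$$\mathbf Q_\theta\mathbf G_\theta=\sum_k\boldsymbol\delta_k\mathbf b_k^H-\sum_{k,l}(\mathbf b_l^H\boldsymbol\delta_k)\,\mathbf b_l\mathbf b_k^H+O_P(N^{-1}).$$
Apply $\mathcal T$. The first sum and the terms with $l=k$ are $O_P(N^{-1})$ by (5). For $l\ne k$, the coefficient is $O_P(N^{-1/2})$, and so is $\|\mathcal T(\mathbf b_l\mathbf b_k^H)\|_F$ by (9). Hence $\|\mathcal T(\mathbf Q_\theta\mathbf G_\theta)\|_F=O_P(N^{-1})$.

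*Step 3: condition (4).* Let $\mathbf Z$ have columns $\mathbf z_k=\mathbf b_k-\mu_k\mathbf u_k$. For fixed $k$, let $\boldsymbol\Xi$ be the Gram matrix of the vectors $\mathbf E_\ell\mathbf z_k$. Its diagonal entries have second moment $O(N^{-2})$. Its $(\ell,\ell')$ entry, for $\ell\ne\ell'$, is a sum of at most $\min(n_\ell,n_{\ell'})$ centered, uncorrelated terms of variance $\sigma_k^4/(N^2n_\ell n_{\ell'})$. Thus
$$\mathbb E\|\boldsymbol\Xi\|_F^2\le\frac CN+\frac1{N^2}\sum_{\ell,\ell'}\frac1{\max(n_\ell,n_{\ell'})}=O(N^{-1}).$$
Consequently $\|\mathbf H\mathbf Z\|_F\le o_P(1)\|\mathbf H\|_F$, uniformly over Toeplitz $\mathbf H$.

By (9) and the law of large numbers, $\mathbf B_\theta^H\mathbf Z$ converges in probability to the invertible matrix $\mathrm{Diag}(\sigma_0^2,\dots,\sigma_K^2)$. With probability tending to one, we may define
$$\boldsymbol\Pi=\mathbf I-\mathbf Z(\mathbf B_\theta^H\mathbf Z)^{-1}\mathbf B_\theta^H,$$
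and $\|\boldsymbol\Pi\|\le C$. Since $\mathbf B_\theta^H\boldsymbol\Pi=\mathbf 0$, we have $\mathbf Q_\theta^{1/2}\boldsymbol\Pi=\boldsymbol\Pi$. For Hermitian Toeplitz $\mathbf H$, each term of $\mathbf H-\boldsymbol\Pi^H\mathbf H\boldsymbol\Pi$ contains $\mathbf H\mathbf Z$ or its adjoint. Therefore
$$(1-o_P(1))\|\mathbf H\|_F\le\|\boldsymbol\Pi^H\mathbf H\boldsymbol\Pi\|_F\le C^2\|\mathbf Q_\theta^{1/2}\mathbf H\mathbf Q_\theta^{1/2}\|_F.$$
So (4) holds with a constant $\kappa>0$, with probability tending to one. Lemma 1 now gives
$$d_{\rm TV}(\mathbb P_{\mathbf B},\mathbb P_{\mathbf B+\boldsymbol\Delta})=O_P\Big(\frac{\sqrt T}N+\sqrt{\frac{\log N}N}\Big)=o_P(1).\qquad∎$$

## Appendix C: Proof of Lemma 3

Let $\mathbf B^{(n)}$ be $\mathbf B$ with $\xi_n$ replaced by an independent copy, and put $\epsilon_n=\mathbb E\,d_{\rm TV}(\mathbb P_{\mathbf B},\mathbb P_{\mathbf B^{(n)}})$. Each column $\boldsymbol\delta_k$ of $\mathbf B^{(n)}-\mathbf B$ is supported on entry $n$, which is $O_P(N^{-1/2})$. Thus $\mathbf b_k^H\boldsymbol\delta_k=O_P(N^{-1})$, and
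$$\|\mathcal T(\boldsymbol\delta_k\mathbf b_k^H)\|_F^2=|\delta_{k,n}|^2\sum_m\frac{|b_{k,m}|^2}{N-|n-m|}\le\frac{|\delta_{k,n}|^2\|\mathbf b_k\|^2}{\min(n+1,N-n)}.$$
For any $\eta>0$, (5) therefore holds along every sequence of indices $n\in[\eta N,(1-\eta)N]$. By Lemma 2, $\epsilon_n\to0$ uniformly on that range. Hence $N^{-1}\sum_n\epsilon_n\to0$.

We may assume that $\mathbb Eg=0$. Since $\mathbb E|\mathbf w^H(g(\boldsymbol\xi)\odot\mathbf u(\omega))|^2\le\mathbb E|g|^2$, approximation in $L^2$ and scaling reduce the claim to the case $|g|\le1$. Let $\boldsymbol\Psi=\mathbb E[g(\boldsymbol\xi)g(\boldsymbol\xi)^H\mid\hat P]$. Then
$$\mathbb E\big|\mathbf w^H(g(\boldsymbol\xi)\odot\mathbf u(\omega))\big|^2\le\frac{\mathbb E\|\boldsymbol\Psi\|_F}N\le\Big(\frac1{N^2}\sum_{m,n}\mathbb E|\Psi_{mn}|\Big)^{1/2}.$$
For $m\ne n$, write $\mathbb E|\Psi_{mn}|=\mathbb E[g(\xi_m)\overline{g(\xi_n)}\varphi(\hat P)]$ with $|\varphi|\le1$. If the spectrum is drawn from $\mathbb P_{\mathbf B^{(n)}}$ instead, this expectation vanishes, because $\xi_n$ is then independent of the other factors. So $\mathbb E|\Psi_{mn}|\le2\epsilon_n$, and the right-hand side above tends to zero. ∎

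## Appendix D: Proof of Theorem 1

*Step 1: reduction.* Normalize $\|\mathbf w\|=1$, and put $a=\mathbf w^H\mathbf u_0$ and $X_k=\sqrt N\mathbf w^H\mathbf b_k$. The optimal SINR divided by $Np_0$ is at most $\|\mathbf b_0\|^2$. It is at least the squared distance from $\mathbf b_0$ to the span of the interferers. Both bounds tend to one in probability. With Lemma 3, this gives
$$L(\mathbf w)=(1+o_P(1))\frac{1+\sum_{k\ge1}p_k|X_k|^2}{|\mu_0a+o_P(1)|^2}.\tag{10}$$
For $\mathbf w=\mathbf u_0$ we have $a=1$ and $X_k=N^{-1/2}\sum_nd_{k,n}e^{j(\omega_k-\omega_0)n}$. This has mean $o(1)$, variance $\sigma_k^2$, and bounded fourth moment. The second assertion follows.

Now let $\mathbf w$ be any spectrum-based beamformer. Pass to a subsequence on which $L(\mathbf w)$ converges in distribution. We may assume that the limit has finite mean. Then the $X_k$ are tight, so along a further subsequence $(a,X_1,\dots,X_K)$ converges in distribution. Write $\mathbb E_\infty$ for expectation under the limit. By (10), the limit loss is
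$$\frac1{|\mu_0|^2}\Big(\mathbb E_\infty|a|^{-2}+\sum_{k\ge1}p_k\,\mathbb E_\infty|X_k/a|^2\Big),$$
and each term is finite. Since $|a|\le1$, it suffices to prove that $\mathbb E_\infty|X_k/a|^2\ge\sigma_k^2$. Fix $k\ge1$, and write $X=X_k$ and $\nu=\omega_0-\omega_k$.

*Step 2: modulating the errors.* Let $\chi:\mathbb R^r\to\mathbb C^r$ be smooth and compactly supported. Its Gaussian divergence $\mathcal D\chi=\xi\cdot\chi-\mathrm{div}\,\chi$ has mean zero and satisfies $\mathbb E[f_k\mathcal D\chi]=\mathbb E[\chi\cdot\nabla f_k]$.

Let $\chi_n$ be either $\mathrm{Re}[e^{j\nu n}\chi]$ for all $n$, or $\mathrm{Im}[e^{j\nu n}\chi]$ for all $n$. For fixed $h\in(0,1]$, set
$$\xi_n'=\xi_n+hN^{-1/2}\chi_n(\xi_n).$$
This map is a diffeomorphism for large $N$. Let $\mathbf B'=\mathbf B+\boldsymbol\Delta$ be the resulting steering matrix. By Taylor's formula on a compact set, for $0\le l\le K$,
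$$\boldsymbol\delta_l=hN^{-1/2}\big[(\chi_n\cdot\nabla f_l)(\xi_n)\big]_n\odot\mathbf u_l+O(N^{-1})$$
in norm. The main term is $hN^{-1/2}$ times a sum of two vectors $g_\pm(\boldsymbol\xi)\odot\mathbf u(\omega_l\pm\nu)$ with $g_\pm$ bounded. Since $\nu\ne0$ modulo $2\pi$, (9) implies (5), so Lemma 2 applies. Lemma 3 also gives
$$\sqrt N\mathbf w^H\boldsymbol\delta_k=hc+o_P(1),\qquad c=N^{-1/2}\sum_n\bar w_ne^{j\omega_kn}\,\mathbb E[\chi_n\cdot\nabla f_k].\tag{11}$$
The variable $c$ is bounded. Put $S=N^{-1/2}\sum_n(\mathcal D\chi_n)(\xi_n)$, which is bounded in $L^2$. If subscripts $1$ and $2$ denote the two choices of $\chi_n$, then
$$c_1+jc_2=a\,\mathbb E[f_k\mathcal D\chi],\qquad\mathbb E|S_1+jS_2|^2=\mathbb E|\mathcal D\chi|^2.\tag{12}$$

*Step 3: change of variables.* Let $\rho$ be the standard Gaussian density on $\mathbb R^r$, and put
$$\Lambda=\prod_n\frac{\rho(\xi_n')}{\rho(\xi_n)}\det\big(\mathbf I+hN^{-1/2}\nabla\chi_n(\xi_n)\big).$$
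The factors are independent and have mean one. Uniformly in $\xi_n$, they equal $1-hN^{-1/2}(\mathcal D\chi_n)(\xi_n)+O(h^2/N)$. Expanding the product into orthogonal terms gives $\mathbb E(\Lambda-1+hS)^2\le Ch^4$.

Let $\varphi(X,a)$ be smooth and bounded, with bounded first and second derivatives. By the change of variables $\xi\mapsto\xi'$,
$$\mathbb E\varphi(X,a)=\mathbb E\Big[\Lambda\int\varphi\big(\sqrt N\mathbf w^H\mathbf b_k',\,\mathbf w^H\mathbf u_0\big)\,d\mathbb P_{\mathbf B'}\Big],$$
where the integral is over the spectrum. Replacing $\mathbb P_{\mathbf B'}$ by $\mathbb P_{\mathbf B}$ costs at most $2\sup|\varphi|\,\mathbb E[\Lambda\,d_{\rm TV}(\mathbb P_{\mathbf B},\mathbb P_{\mathbf B'})]$. This is $o(1)$, by Lemma 2 and the $L^2$ bound on $\Lambda$. Using (11), we obtain
$$\mathbb E\varphi(X,a)=\mathbb E[(1-hS)\,\varphi(X+hc,a)]+O(h^2)+o(1).$$
Pass to a further subsequence on which $(a,X,c_1,c_2,S_1,S_2)$ converges in distribution. Let $N\to\infty$, divide by $h$, and let $h\to0$. The result is
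$$\mathbb E_\infty[S\varphi(X,a)]=\mathbb E_\infty[\partial_c\varphi(X,a)],\tag{13}$$
where $\partial_c$ is the real directional derivative in $X$ along $c$.

*Step 4: the variance bound.* Let $\psi:\mathbb C\to[0,1]$ be smooth, compactly supported, and equal to one near zero. Apply (13) to
$$\varphi_m=(X/a)\,\psi(X/m)\,(1-\psi(ma)).$$
We have $|\varphi_m|\le|X/a|$ and $|\partial_c\varphi_m|\le C/|a|$. Dominated convergence as $m\to\infty$ gives $\mathbb E_\infty[SX/a]=\mathbb E_\infty[c/a]$.

Combining the two choices of $\chi_n$ by (12) yields $\mathbb E_\infty[(S_1+jS_2)X/a]=\mathbb E[f_k\mathcal D\chi]$. By the Cauchy–Schwarz inequality and Fatou's lemma,
$$\mathbb E_\infty|X/a|^2\cdot\mathbb E|\mathcal D\chi|^2\ge\big|\mathbb E[f_k\mathcal D\chi]\big|^2.$$
The functions $\mathcal D\chi$ are dense among the mean-zero functions in $L^2(\rho)$. Indeed, a function orthogonal to all of them has zero distributional gradient and is constant. Letting $\mathcal D\chi\to\overline{f_k-\mu_k}$ gives $\mathbb E_\infty|X/a|^2\ge\sigma_k^2$. ∎

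## Appendix E: Proof of Theorem 2

Write $\mu$ and $\sigma^2$ for the common mean and variance of the gains $d_n$. Here $\mu$ is real and positive. Because $|d_n|=1$ and $3\mid N$, the vectors $\mathbf b_0,\mathbf b_1$ are orthonormal. Hence
$$\mathbf I-\mathbf R^{-1}=M_0\mathbf b_0\mathbf b_0^H+M_1\mathbf b_1\mathbf b_1^H,\qquad M_k=\frac{Np_k}{1+Np_k}\to1.$$

*Step 1: a Toeplitz test matrix.* Let $\mathbf u'=\mathbf u(2\pi/N)$, which is orthogonal to $\mathbf u_0$ and $\mathbf u_1$ for $N\ge6$. Put $\mathbf F=\mathbf u'\mathbf u_0^H$ and $\mathbf A=\mathcal T(\mathbf F)$, with entries $A_{mn}=a_{m-n}$. The number $Na_\ell$ is the average of $n_\ell$ consecutive $N$th roots of unity. Therefore
$$a_0=0,\qquad|a_\ell|\le1/N,\qquad|a_{\ell+1}-a_\ell|\le C/N^2.$$
Also $|a_\ell|\ge2/(\pi N)$ when $n_\ell\le N/2$. Thus $\pi^{-2}-o(1)\le\|\mathbf A\|_F^2\le1$.

For fixed $\omega\ne0$ modulo $2\pi$, summation by parts gives
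$$\sum_{\ell\in I}a_\ell e^{j\omega\ell}=O(N^{-1})\tag{14}$$
uniformly over intervals $I$. In particular, $\|\mathbf A\mathbf u_1\|+\|\mathbf A^H\mathbf u_1\|=O(N^{-1})$.

*Step 2: a statistic of the spectrum.* Let $\mathbf A'$ be Toeplitz with entries $a_\ell/(M_1+M_0e^{j\omega_1\ell})$. Since $e^{j\omega_1\ell}$ is a cube root of unity, the denominators have modulus at least $1/2$ for large $N$. So $\|\mathbf A'\|_F\le2$. Define
$$\hat q=N\,\mathrm{tr}\Big[\mathbf A'\Big(\mathbf I-\frac{T-N}T\hat{\mathbf R}^{-1}\Big)\Big],$$
which is a function of the spectrum.

With $\mathbf W$ as in Appendix A, the inverse Wishart moments [17] are $\mathbb E[\frac{T-N}T\mathbf W^{-1}]=\mathbf I$ and, for any matrix $\mathbf H$,
$$\mathrm{Var}\ \mathrm{tr}\Big[\frac{T-N}T\mathbf H\mathbf W^{-1}\Big]=\frac{(T-N)\|\mathbf H\|_F^2+|\mathrm{tr}\,\mathbf H|^2}{(T-N)^2-1}.$$
Take $\mathbf H=\mathbf R^{-1/2}\mathbf A'\mathbf R^{-1/2}$. Given the gains, $\hat q$ has mean $q=N\mathbf b_1^H\mathbf A\mathbf b_1$ and variance at most $CN^2/T\le C/\tau$.

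Write $\mathbf b_1=\mu\mathbf u_1+N^{-1/2}\mathbf z$, where the $z_n=(d_n-\mu)e^{j\omega_1n}$ are bounded, centered, and independent. Since $\mathbf u_1\mathbf u_1^H$ is Toeplitz, $\mathbf u_1^H\mathbf A\mathbf u_1=\mathbf u_1^H\mathbf F\mathbf u_1=0$.

For such variables, the $L^4$ norm of a linear form is at most $C$ times the Euclidean norm of its coefficients. That of a quadratic form with zero diagonal is at most $C$ times its Frobenius norm [18]. Hence $q-\mathbf z^H\mathbf A\mathbf z\to0$ in $L^4$, and $q$ is bounded in $L^4$.

*Step 3: the beamformer.* Take $\mathbf w=\mathbf u_0-\eta\,\overline{\hat q}\,\mathbf u'$ with $\eta>0$ fixed. Put $\zeta=\mathbf u_0^H\mathbf z$ and $\zeta'=\mathbf u'^H\mathbf z$. Then $\mathbf w^H\mathbf b_0\to\mu$ in probability, and
$$L(\mathbf w)=(1+o_P(1))\,\mu^{-2}\big(1+\eta^2|\hat q|^2+p_1|\zeta-\eta\hat q\zeta'|^2\big).\tag{15}$$
We have $\mathbb E|\zeta|^2=\sigma^2$. By Step 2, $\mathbb E|\hat q|^2$ and $\mathbb E|\hat q\zeta'|^2$ are bounded. Since $\zeta'\bar\zeta=\mathbf z^H\mathbf F^H\mathbf z$, pairing indices gives
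$$\mathbb E[\hat q\zeta'\bar\zeta]=\sigma^4\,\mathrm{tr}(\mathbf A\mathbf F^H)+\big|\mathbb E(d_n-\mu)^2\big|^2\sum_{m,n}a_{m-n}e^{-2j\omega_1(m-n)}\frac{e^{-2\pi jn/N}}N+o(1).$$
The double sum is $O(N^{-1})$ by (14), and $\mathrm{tr}(\mathbf A\mathbf F^H)=\|\mathbf A\|_F^2$. Applying Fatou's lemma to (15), every limit loss is at most
$$\mu^{-2}\big(1+p_1\sigma^2-2\eta p_1\sigma^4/\pi^2+C\eta^2\big).$$
For small $\eta$, this is less than $L^\star=\mu^{-2}(1+p_1\sigma^2)$. ∎

## Appendix F: Proof of Theorem 3

Let $\hat{\mathbf S}$ and $\mathbf W$ be the sample covariances of $\mathbf s[t]$ and $\mathbf n[t]$, and put $\mathbf C=N^{-1/2}T^{-1}\sum_t\mathbf n[t]\mathbf s[t]^H$. Then
$$\hat{\mathbf R}/N=\mathbf B\hat{\mathbf S}\mathbf B^H+\mathbf B\mathbf C^H+\mathbf C\mathbf B^H+\mathbf W/N.$$
Second moments show that $\hat{\mathbf S}-\mathbf P$ and $\mathbf C$ are $O_P(N^{-1/2})$, and that $\mathbf C^H[\mathbf B,\mathbf u_0]=O_P(N^{-1})$. Also $\|\mathbf W\|=O_P(1)$.

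As a function of the loading $x>0$, the squared norm of (3) is increasing. It converges pointwise in probability to $\sigma_0^2+|\mu_0|^2x^2/(x+p_0)^2$. Hence $\gamma_N\to\gamma$ in probability.

Let $\mathbf w$ be the vector (3), and put $\mathbf y=\mathbf B^H\mathbf w$. The identity $\gamma_N(\mathbf u_0-\mathbf w)=\hat{\mathbf R}\mathbf w/N$ gives
$$\mathbf w=\mathbf u_0-\mathbf B\hat{\mathbf S}\mathbf y/\gamma_N+O_P(N^{-1/2}),$$
and therefore $\mathbf C^H\mathbf w=O_P(N^{-1})$. Multiplying the same identity by $\mathbf B^H$ gives
$$(\gamma_N\mathbf I+\mathbf B^H\mathbf B\hat{\mathbf S})\,\mathbf y=\gamma_N\mathbf B^H\mathbf u_0+O_P(N^{-1}).$$
The off-diagonal entries of this system are $O_P(N^{-1/2})$, as is $\mathbf b_k^H\mathbf u_0$ for $k\ge1$. Thus $y_0\to\gamma\bar\mu_0/(\gamma+p_0)$ and $|y_0|^2\to\varepsilon^2-\sigma_0^2$. For $k\ge1$,
$$(\gamma+p_k)\sqrt N\,\frac{y_k}{y_0}=\frac1{\sqrt N}\sum_ne^{j(\omega_0-\omega_k)n}\,\bar d_{k,n}\Big(\frac{\gamma+p_0}{\bar\mu_0}-p_0d_{0,n}\Big)-\sqrt N\hat S_{k0}+o_P(1).$$
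The two main terms are independent. By the central limit theorem, their limits are centered Gaussian variables with second moments $V_k$ and $\lambda p_0p_k$. Substituting into
$$L(\mathbf w)=(1+o_P(1))\frac{\varepsilon^2+N\sum_{k\ge1}p_k|y_k|^2}{|y_0|^2}$$
gives (7). The last assertion follows from $(\gamma+p_k)^2\ge\max(4\gamma p_k,p_k^2)$. ∎

## Appendix G: Proof of Proposition 1

Let $\mathbf J$ reverse the order of the sensors. Multiplying each $\mathbf u_k$ by a phase, which affects neither the data distribution nor the SINR, we may assume that $\mathbf J\bar{\mathbf u}_k=\mathbf u_k$. Let $\mathbf v$ be $\mathbf R_\beta^{-1}\mathbf u_0$ divided by its norm. Then $\mathbf J\bar{\mathbf v}=\mathbf v$.

Consider the two scenarios $\mathbf b_k^\pm=\mathbf u_k\pm j\beta\mathbf v$, $k\ge1$. The map $\mathbf x\mapsto\mathbf J\bar{\mathbf x}$ exchanges their snapshot distributions and preserves the diagonal sums of $\hat{\mathbf R}^{-1}$. A spectrum-based $\mathbf w$ therefore has the same distribution in both.

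The average of the two interference-plus-noise covariances is
$$\bar{\mathbf R}=\mathbf I+N\sum_{k\ge1}p_k(\mathbf u_k\mathbf u_k^H+\beta^2\mathbf v\mathbf v^H).$$
Since $\bar{\mathbf R}\mathbf v=\mathbf R_\beta\mathbf v$, we have $\bar{\mathbf R}^{-1}\mathbf u_0=\mathbf R_\beta^{-1}\mathbf u_0$. For every $\mathbf w$, the average of $1/\mathrm{SINR}$ over the two scenarios is then
$$\frac{\mathbf w^H\bar{\mathbf R}\mathbf w}{Np_0|\mathbf w^H\mathbf u_0|^2}\ge\frac1{S_\beta},$$
by the Cauchy–Schwarz inequality. Taking expectations proves the first assertion.

For the second, every allowed $\mathbf b_k$ satisfies $|\mathbf v^H\mathbf b_k|^2\le2(|\mathbf v^H\mathbf u_k|^2+\beta^2)$. The interference-plus-noise output of $\mathbf v$ is thus at most $2\mathbf v^H\mathbf R_\beta\mathbf v$, and its SINR is at least $S_\beta/2$. ∎
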